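# A Sharp Elimination Threshold and Conditions for Global Convergence in Transmission Dynamics of Arboviral Diseases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study an SEIR–SEI model of arboviral transmission with aquatic vector stages, standard incidence and disease-induced death. Abboubakar, Kamgang and Tieudjo counted its endemic equilibria and located a saddle-node bifurcation. We assume that vectors are present and that their population is viable. With no further restriction on the parameters, we prove that the disease-free equilibrium is globally asymptotically stable if and only if there is no endemic equilibrium. Under backward bifurcation, the saddle-node value is therefore the exact elimination threshold. We also prove that the upper endemic branch is locally asymptotically stable away from the fold.

Above the threshold, we prove that every solution converges to an equilibrium, provided that $p\le 1/2$ or $(1-p)\mu_v\ge4\mu_h$. Here $p$ is the probability that an infection is fatal, and $\mu_v,\mu_h$ are the natural death rates of vectors and humans. Under this condition, the endemic equilibrium attracts all infected solutions when $\mathcal R_0>1$, and in the bistable range almost every solution tends to one of the two stable equilibria.

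## 1 Introduction

Dengue, chikungunya and yellow fever pass between humans and mosquitoes, and control programmes aim to push the basic reproduction number $\mathcal R_0$ below one. When the infection kills its hosts, this may not be enough. The surviving hosts receive more bites each, and an endemic state can then exist although $\mathcal R_0<1$ [7]. The usual response is to lower the target to the saddle-node value, at which the endemic equilibria disappear. This is justified only if the disease cannot persist in some other way, for example along a periodic orbit.

In [2], Abboubakar, Kamgang and Tieudjo analyse a ten-dimensional model with latent classes in both populations, immune humans and three aquatic stages. Their main theorem [2, Theorem 3] gives the number of endemic equilibria as a function of $\mathcal R_0$. They prove global stability of the disease-free equilibrium for $\mathcal R_0<1$ when the disease-induced death rate $\delta$ is zero [2, Theorem 6]. For $\delta>0$, their companion paper gives the sufficient condition $\mathcal R_0<\mu_h/(\mu_h+\delta)$ [1, Theorem 3.4].

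More is known for models with a simpler transmission cycle. Without disease-induced death, the SIR–SI model was settled by Esteva and Vargas [5], and later with Lyapunov functions by Souza [15]. Iggidr et al. extend this to several groups, and note that their analysis does not cover disease-induced death in a varying population [8, Remark 2.2]. With disease-induced death, Buonomo [4] proves global stability of the endemic state of an SIS–SI model for $\mathcal R_0>1$ by the geometric approach. Feng et al. [6] apply that approach to a malaria model with a recovered class.

The closest results to ours concern West Nile virus. Continuing [10], Jiang and Qiu [9] classify the dynamics of a model with backward bifurcation, including its bistable range; see also [13]. The bird–mosquito cycle of [9, 10] has no latent or immune class, and it reduces to a three-dimensional system to which the theory of competitive systems applies.

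To our knowledge, no such result is available when latency, immunity and disease-induced death occur together. For the model of [2] with a viable vector population, we prove the following.

1. The disease-free equilibrium is globally asymptotically stable exactly when there is no endemic equilibrium.
2. The upper endemic branch is locally asymptotically stable away from the fold, so it has no Hopf bifurcation.
3. Above the elimination threshold, every solution converges to an equilibrium if the fatality probability $p$ is at most $1/2$ or if condition (H) below holds. For the human and vector lifetimes used in [2], (H) holds whenever $p\le0.995$.

For the third result we use the Volterra function $y-1-\log y$, which is standard in epidemic models [11, 15]. It is usually centred at an equilibrium. To treat the bistable range, we centre it at a point that moves with the number of susceptible humans.

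Section 2 recalls the model and treats its equilibria. Section 3 states the global results, and Section 4 concludes. The proofs are in the appendices.

## 2 The basic model and its equilibria

Humans are susceptible, exposed, infectious or immune, with total $N_h=S_h+E_h+I_h+R_h$. Adult vectors are susceptible, exposed or infectious, with total $N_v=S_v+E_v+I_v$. Eggs, larvae and pupae are denoted by $E,L,P$. The model of [2] is

$$
\begin{aligned}
\dot S_h&=\Lambda_h-(\lambda_h+\mu_h)S_h, & \dot S_v&=\theta P-(\lambda_v+k_8)S_v, & \dot E&=\mu_b(1-E/\Gamma_E)N_v-k_5E,\\
\dot E_h&=\lambda_hS_h-k_3E_h, & \dot E_v&=\lambda_vS_v-k_9E_v, & \dot L&=sE(1-L/\Gamma_L)-k_6L,\\
\dot I_h&=\gamma_hE_h-k_4I_h, & \dot I_v&=\gamma_vE_v-k_8I_v, & \dot P&=lL-k_7P,\\
\dot R_h&=\sigma I_h-\mu_hR_h,
\end{aligned}\tag{1}
$$

with forces of infection

$$
\lambda_h=\frac{a\beta_{hv}(\eta_vE_v+I_v)}{N_h},\qquad \lambda_v=\frac{a\beta_{vh}(\eta_hE_h+I_h)}{N_h}.
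$$

We keep the abbreviations of [2]:

$$
\begin{gathered}
k_3=\mu_h+\gamma_h,\quad k_4=\mu_h+\delta+\sigma,\quad k_5=s+\mu_E,\quad k_6=l+\mu_L,\quad k_7=\theta+\mu_P,\\
k_8=\mu_v,\quad k_9=\mu_v+\gamma_v,\quad k_{10}=\eta_hk_4+\gamma_h,\quad k_{11}=\eta_vk_8+\gamma_v .
\end{gathered}
$$

Here $a$ is the biting rate, $\gamma_h,\gamma_v$ are the progression rates, $\sigma$ is the recovery rate, and $\eta_h,\eta_v$ are the relative infectivities of the exposed classes. All parameters are positive, except that $\delta\ge0$ and $0\le\eta_h,\eta_v\le1$.

### 2.1 Basic properties

**We assume throughout that** $\mathcal N:=\mu_b\theta ls/(k_5k_6k_7k_8)>1$. Otherwise the vectors die out [2, Theorem 2]. The disease-free equilibrium $\mathcal E_1$ with vectors has population sizes

$$
N_h^0=\frac{\Lambda_h}{\mu_h},\qquad N_v^0=\frac{\Gamma_E\Gamma_Lk_5k_6(\mathcal N-1)}{\mu_b(s\Gamma_E+k_6\Gamma_L)}.
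$$

It is locally asymptotically stable if $\mathcal R_0<1$ [2, Theorem 1], where

$$
\mathcal R_0^2=\frac{a^2\beta_{hv}\beta_{vh}k_{10}k_{11}N_v^0}{k_3k_4k_8k_9N_h^0}.
$$

We work in the feasible region with the vector-free states removed:

$$
\mathcal D=\Big\{0<N_h\le N_h^0,\ E\le\Gamma_E,\ L\le\Gamma_L,\ P\le\tfrac{l\Gamma_L}{k_7},\ N_v\le\tfrac{\theta l\Gamma_L}{k_7k_8},\ N_v+E+L+P>0\Big\}\subset\mathbb R_+^{10}.
$$

This set is positively invariant. A solution in $\mathcal D$ is called *infected* if $E_h+I_h+E_v+I_v>0$ initially. All its components are then positive for $t>0$.

### 2.2 Endemic equilibria and their local stability

We introduce

$$
p=\frac{\delta\gamma_h}{k_3k_4},\qquad q=1-p,\qquad c=\frac{a\beta_{vh}\mu_hk_{10}}{k_3k_4k_8},\qquad
\Phi(u)=\frac{(1-pu)(1-pu+cu)}{1-u}.
$$

The number $p\in[0,1)$ is the probability that an infected human dies of the disease. Define

$$
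\mathcal R_*=\begin{cases}1,&2p\le1+c,\\ \sqrt{p(q+c)}+\sqrt{q(p-c)},&2p>1+c.\end{cases}\tag{2}
$$

**Theorem 1.** *The endemic equilibria of (1) correspond, through $u=1-S_h/N_h^0$, to the roots $u\in(0,1)$ of $\Phi(u)=\mathcal R_0^2$.*

1. *If $2p\le1+c$, there is none for $\mathcal R_0\le1$, and there is exactly one, $\mathcal E^+$, for $\mathcal R_0>1$.*
2. *If $2p>1+c$, then $\mathcal R_*<1$. There is none for $\mathcal R_0<\mathcal R_*$, and one, $\mathcal E^{s}$, for $\mathcal R_0=\mathcal R_*$. There are two, $\mathcal E^-$ and $\mathcal E^+$ in increasing order of $u$, for $\mathcal R_*<\mathcal R_0<1$. There is one, $\mathcal E^+$, for $\mathcal R_0\ge1$.*
3. *Whenever they exist, $\mathcal E^+$ is locally asymptotically stable, and the Jacobian at $\mathcal E^-$ has a positive eigenvalue.*

*Proof.* See Appendix B. ∎

**Remark 1.** Items 1 and 2 restate [2, Theorem 3]. Item 3 covers the whole of both branches, whereas the centre manifold analysis of [2] applies near $\mathcal E_1$ and $\mathcal R_0=1$. The inequality $2p>1+c$ is the condition $\mathcal R_c<1$ of [2]. In that case $\mathcal R_*$ is the threshold $\mathcal R_{2b}$ of [2], once a spurious factor $k_9^{-1/2}$ is removed from the formula printed there.

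## 3 Global dynamics

### 3.1 The elimination threshold

**Theorem 2.** *The equilibrium $\mathcal E_1$ is globally asymptotically stable in $\mathcal D$ if and only if (1) has no endemic equilibrium, that is, if and only if*

$$
\mathcal R_0<\mathcal R_*\qquad\text{or}\qquad \mathcal R_0=\mathcal R_*=1 .
$$

*If $\mathcal R_0=\mathcal R_*<1$, every solution in $\mathcal D$ converges to $\mathcal E_1$ or to $\mathcal E^s$.*

*Proof.* See Appendix C. ∎

In epidemiological terms, keeping $\mathcal R_0$ below $\mathcal R_*$ eliminates an outbreak of any size, and no higher target has this property. Individual protection, treatment, adulticide and larvicide, applied at constant levels as modelled in [2], only change the parameters of (1). Theorem 2 therefore decides which such combinations guarantee elimination.

### 3.2 Convergence above the threshold

Consider the condition

$$
\mu_v\,\min\{1,\;1-p+c\}\ \ge\ 4\mu_h. \tag{H}
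$$

It holds in particular if $(1-p)\mu_v\ge4\mu_h$.

**Theorem 3.** *Let $\mathcal R_0>\mathcal R_*$, and assume that $p\le1/2$ or that (H) holds. Then every solution in $\mathcal D$ converges to an equilibrium. More precisely:*

1. *If $\mathcal R_0\ge1$, every infected solution converges to $\mathcal E^+$, which is thus globally asymptotically stable among infected states.*
2. *If $\mathcal R_0<1$, every solution converges to $\mathcal E_1$, $\mathcal E^-$ or $\mathcal E^+$. The basins of $\mathcal E_1$ and $\mathcal E^+$ are nonempty and open in $\mathcal D$, and the remaining initial states have Lebesgue measure zero.*

*Proof.* See Appendix D. ∎

Under these assumptions the model has no nonconstant periodic solution and no chaotic attractor.

### 3.3 Numerical illustration

The ranges in [2] have $\mu_h=1/(67\times365)$ and $\mu_v\ge1/30$ per day. Hence $\mu_v/\mu_h>815$, and (H) holds for all $p\le0.995$, whatever the other parameters are.

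The example of backward bifurcation in [2] has $a=1$, $\delta=1$, $\sigma=0.01428$, $\beta_{vh}=0.5$ and $\eta_h=0.78$. Taking $\gamma_h=1/14$ and $\mu_v=1/30$, we find

$$
p\approx0.9853,\qquad c\approx0.0073,\qquad \mathcal R_*\approx0.267,\qquad (q+c)\mu_v/\mu_h\approx17.9 .
$$

This value of $\mathcal R_*$ agrees with the fold in [2, Figure 2]. The criterion of [1] guarantees elimination only for $\mathcal R_0$ below about $4.1\times10^{-5}$, while Theorem 2 guarantees it for all $\mathcal R_0<\mathcal R_*$. Since (H) holds, all solutions converge for every value of $\beta_{hv}$.

## 4 Conclusion

For model (1) with $\mathcal N>1$, the threshold for the existence of endemic equilibria is also the threshold for global elimination. Above it, the equilibria account for all long-term behaviour when $p\le1/2$ or (H) holds.

One case is not settled here: $\mathcal R_0>\mathcal R_*$ with $p>1/2$ and (H) false. This requires $(1-p)\mu_v<4\mu_h$, that is, an almost always fatal infection or vectors whose lifetime is not short compared with that of their hosts. Theorem 1 still applies in that case, but we do not know whether all solutions converge.

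## Appendix A. Reduction of the model

**Lemma 1.** *For every solution in $\mathcal D$, the vector $Z=(N_v,E,L,P)$ converges exponentially to its value $Z^0$ at $\mathcal E_1$. The Jacobian of the $Z$-equations at $Z^0$ is a stable matrix.*

*Proof.* The vector $Z$ solves a closed cooperative system $\dot Z=f(Z)$ on a box, and it is positive for $t>0$. The only nonzero equilibrium is $Z^0$. We have $f(\epsilon Z^0)\ge0$ for $0<\epsilon\le1$, and $f\le0$ at the upper corner of the box. The solutions from these points are monotone, converge to $Z^0$, and enclose any given positive solution if $\epsilon$ is small [14, Chapter 3].

The Jacobian $M$ at $Z^0$ is irreducible with nonnegative off-diagonal entries, and $MZ^0\le0$, $MZ^0\ne0$. Pairing with the positive left eigenvector of $M$ shows that its dominant eigenvalue is negative. ∎

Let $\mathcal A$ be the union of the solutions in $\mathcal D$, defined for all $t\in\mathbb R$, with $Z\equiv Z^0$ and $N_h\ge\Lambda_h/(\mu_h+\delta)$. This set is compact and invariant. By Lemma 1 and the inequality $\dot N_h\ge\Lambda_h-(\mu_h+\delta)N_h$, it contains every $\omega$-limit set. Put $\mathcal A^+=\mathcal A\setminus\{\mathcal E_1\}$. A solution in $\mathcal A$ that is uninfected at one time is uninfected at all times, and boundedness then forces it to be $\mathcal E_1$. So all components are positive on $\mathcal A^+$.

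### Scaled variables

From now on, time is measured in units of $1/\mu_h$, and a prime denotes the time derivative. Set

$$
\alpha=\frac{k_3}{\mu_h},\quad\beta=\frac{k_4}{\mu_h},\quad m=\frac{k_8}{\mu_h},\quad\nu=\frac{k_9}{\mu_h},\quad
\vartheta_h=\frac{\eta_hk_4}{k_{10}},\quad\vartheta_v=\frac{\eta_vk_9}{k_{11}},\quad R=\mathcal R_0^2 .
$$

Then $\alpha,\beta>1$, $m<\nu$, $\vartheta_h,\vartheta_v\in[0,1]$, and

$$
p\le(1-1/\alpha)(1-1/\beta).\tag{3}
$$

Define

$$
\begin{gathered}
j_0=\frac{\lambda_hS_h}{\Lambda_h},\quad j_1=\frac{k_3E_h}{\Lambda_h},\quad j_2=\frac{k_3k_4I_h}{\gamma_h\Lambda_h},\quad
v_1=\frac{E_v+I_v}{cN_v^0},\quad v_2=\frac{k_9I_v}{c\gamma_vN_v^0},\quad n=\frac{N_h}{N_h^0},\\
u_0=1-\frac{S_h}{N_h^0},\quad u_1=\frac{\alpha u_0-j_1}{\alpha-1},\quad u_2=\frac{\beta u_1-j_2}{\beta-1},\quad w_i=1-u_i,\quad n_i=1-pu_i,\\
j=\vartheta_hj_1+(1-\vartheta_h)j_2,\qquad x=\vartheta_vv_1+(1-\vartheta_v)v_2,\qquad B=j/n .
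\end{gathered}
$$

Then $\lambda_h=\mu_hRx/n$ and $\lambda_v=\mu_vcB$. Substitution in (1) gives

$$
\begin{gathered}
u_i'=j_i-u_i\ \ (i=0,1,2),\qquad n'=1-n-pj_2,\qquad j_0=Rxw_0/n,\\
j_1'=\alpha(j_0-j_1),\quad j_2'=\beta(j_1-j_2),\quad u_1'=\alpha(u_0-u_1),\quad u_2'=\beta(u_1-u_2),\\
v_1'=m\big(BS_v/N_v^0-v_1\big),\qquad v_2'=\nu(v_1-v_2).
\end{gathered}\tag{4}
$$

Since $(n-n_2)'=-(n-n_2)$, on $\mathcal A$ we have

$$
n=n_2,\qquad S_v/N_v^0=1-cv_1 .
$$

A solution of $f_1'=k(f_0-f_1)$ that is bounded on $\mathbb R$ is an average of the past values of $f_0$. Hence $0\le u_i<1$, $0\le cv_i<1$ and $q\le n_i\le1$ on $\mathcal A$, and $u_i,j_i,v_i>0$ on $\mathcal A^+$.

We also use

$$
\xi(u)=\frac{u}{1-pu},\qquad A(u)=\frac{u(1-pu)}{1-u},\qquad \xi_i=\xi(u_i),
$$

so that $\xi\Phi=(1+c\xi)A$. The letters $a,s,\sigma$ are no longer needed as parameters and will be reused.

### Inequalities up to a time derivative

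Let $f,h$ be continuous on an invariant subset of $\mathcal A$. We write $f\preceq h$ if there is a continuous function $V$ on that set, of class $C^1$ along solutions, with $V'\le h-f$. We write $f\simeq h$ if $V'=h-f$ for such a $V$. These are dissipation inequalities in the sense of Willems [16]. They can be added and chained, and $fh'\simeq-f'h$.

Suppose that $f_1'=k(f_0-f_1)$ with $k>0$, and that $F,G$ are $C^1$. Then

$$
F(f_1)\preceq F(f_0)\quad\text{if $F$ is convex},\tag{5}
$$

$$
G(f_1)\,\big(F(f_0)\big)'\preceq0\quad\text{if $F$ and $G$ are nondecreasing}.\tag{6}
$$

For (5), take $V=F(f_1)/k$. For (6), note that

$$
G(f_1)\big(F(f_0)\big)'\simeq G(f_1)\big(F(f_0)-F(f_1)\big)'\simeq-\big(G(f_1)\big)'\big(F(f_0)-F(f_1)\big)\le0 .
$$

Let $g(y)=y-1-\log y$. We shall use the elementary facts

$$
g(ab)=g(a)+g(b)+(a-1)(b-1),\qquad g(a)=2g(\sqrt a)+(\sqrt a-1)^2,\tag{7}
$$

$$
\frac{(a-1)^2}{2\max(1,a)}\le g(a)\le\frac{(a-1)^2}{2\min(1,a)} .\tag{8}
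$$

**Lemma 2.** *Let $\mathcal K\subset\mathcal A$ be compact and invariant. Suppose that $0\le D\preceq0$ on $\mathcal K$, and that $u_0$ is constant along every solution in $\mathcal K$ on which $D\equiv0$. Then every $\omega$-limit set of (1) contained in $\mathcal K$ is a single equilibrium. If $\mathcal K$ contains only one equilibrium, it consists of that point.*

*Proof.* Let $V'\le-D$. By (4), a solution in $\mathcal A$ with constant $u_0$ is an equilibrium. So by LaSalle's principle, the forward and backward limit sets of points of $\mathcal K$ consist of equilibria. There are at most three equilibria, by the count in Appendix B. If $\mathcal K$ contains only one, then $V$ has the same limit at both ends of each solution in $\mathcal K$, and so $D\equiv0$. This proves the last claim.

Now let $\Omega\subset\mathcal K$ be an $\omega$-limit set. We use the following fact [3, Section 5]: a compact $\omega$-limit set has no nonempty, proper, relatively open subset $U$ whose closure is mapped into $U$ by the flow at some positive time.

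If $V$ is not constant on $\Omega$, choose $\ell$ strictly between its extreme values and different from its values at equilibria. Every solution in $\Omega\cap\{V\le\ell\}$ enters $U=\Omega\cap\{V<\ell\}$ and stays there. By compactness it does so within a uniform time, which contradicts the fact above. So $V$ is constant on $\Omega$, and $\Omega$ consists of equilibria. Being connected, it is a single point. ∎

## Appendix B. Proof of Theorem 1

At an equilibrium, (4) gives $u_i=j_i=u$, $B=\xi(u)$ and $x=v_1=v_2=\xi/(1+c\xi)$. For $u>0$, the remaining equation $j_0=Rxw_0/n$ is $\Phi(u)=R$. With $w=1-u$,

$$
\Phi=\frac{q(q+c)}{w}+q(p-c)+p(q+c)+p(p-c)w .
$$

Thus $\Phi$ is strictly convex, $\Phi(0)=1$, and $\Phi\to\infty$ as $u\to1$. Its slope at $0$ is $1+c-2p$, and its minimum on $[0,1)$ is $\mathcal R_*^2$. This proves items 1 and 2. It also shows that $d\Phi/du$ is positive at $\mathcal E^+$ and negative at $\mathcal E^-$.

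In the variables $Z$, $n-n_2$ and $(u_0,j_1,j_2,v_1,v_2)$, the Jacobian is block triangular, and the first two blocks are stable. For the third block, put

$$
\zeta=\frac u{1-u},\quad \varphi=p\xi\le\zeta,\quad\kappa=\frac1{1+c\xi},\quad
K=\frac{\alpha\beta}{(z+\alpha)(z+\beta)},\quad K_v=\frac{m(\nu+\vartheta_vz)}{(z+m/\kappa)(z+\nu)} .
$$

Let hats denote relative perturbations proportional to $e^{zt}$, with $\operatorname{Re}z\ge0$. Linearising (4) gives

$$
\hat w_0=-\frac{\zeta\hat\jmath_0}{1+z},\quad \hat n=-\frac{\varphi K\hat\jmath_0}{1+z},\quad
\hat\jmath=K\Big(1+\frac{\vartheta_hz}\beta\Big)\hat\jmath_0,\quad \hat x=K_v(\hat\jmath-\hat n),\quad \hat\jmath_0=\hat x+\hat w_0-\hat n .
$$

All perturbations vanish if $\hat\jmath_0=0$. So $z$ is an eigenvalue exactly when $F(z)=G(z)$, where

$$
F=1+z+\zeta-\varphi K,\qquad G=K_vK\big[(1+z)(1+\vartheta_hz/\beta)+\varphi\big].
$$

A direct computation gives

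$$
F(0)-G(0)=1+\zeta-\varphi-\kappa(1+\varphi)=\frac u\Phi\frac{d\Phi}{du}.\tag{9}
$$

At $\mathcal E^-$ this is negative, while $F-G\to+\infty$ as $z\to+\infty$. Hence there is a positive eigenvalue.

At $\mathcal E^+$, take $z=i\omega$ with $\omega\ge0$. Then $|K|\le1$ and $\operatorname{Im}K\le0$, so $|F|^2\ge(1+\zeta-\varphi)^2+\omega^2$. The squared modulus of the bracket in $G$ is

$$
(1+\varphi)^2+\omega^2-\frac{2\vartheta_h\varphi\omega^2}\beta+\frac{\vartheta_h^2\omega^2(1+\omega^2)}{\beta^2}\le\big((1+\varphi)^2+\omega^2\big)\Big(1+\frac{\omega^2}{\beta^2}\Big).
$$

Since $|K_v|\le\kappa\le1$, we get $|G|^2\le\kappa^2(1+\varphi)^2+\omega^2$. By (9), this is less than $|F|^2$.

On $\operatorname{Re}z\ge0$ we have $\operatorname{Re}F\ge1$, so $G/F$ is holomorphic there, and it vanishes at infinity. The maximum principle gives $|G/F|<1$ on this half-plane, which therefore contains no eigenvalue. ∎

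## Appendix C. Proof of Theorem 2

**Lemma 3.** *On $\mathcal A$ we have $B\preceq\xi_2$ and $A(u_0)\preceq Rx$.*

*Proof.* Since $j_2=u_2+u_2'$, we have $j_2/n_2\simeq\xi_2$ and

$$
\frac{j_1-j_2}{n_2}=\frac{j_2'}{\beta n_2}\simeq-\frac{p\,j_2u_2'}{\beta n_2^2}\simeq-\frac{p\,(u_2')^2}{\beta n_2^2}\le0 .
$$

This proves the first claim.

For the second, let $y=j_0/w_0=1/w_0-1-(\log w_0)'$. Then

$$
Rx=qy+pw_2y,\qquad y\simeq u_0/w_0,\qquad A(u_0)=qu_0/w_0+pu_0 .
$$

So it suffices to show that $w_2y\succeq u_0$.

Put $r_1=w_0/w_1$ and $r_2=w_1/w_2$. Each $r_i-1$ is a constant multiple of $(\log w_i)'$, so $-\log r_i\simeq g(r_i)$. Therefore

$$
w_2/w_0\ge1-\log r_1-\log r_2\succeq1+g(r_1).
$$

Next,

$$
-w_2(\log w_0)'\simeq w_2'\log(w_0/w_2)=w_2'\log r_2+w_2'(r_1-1)-w_2'\,g(r_1).
$$

The first term on the right is nonnegative. The third is at least $-g(r_1)$, because $w_2'=u_2-j_2\le1$. For the second, (6) gives

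$$
\alpha w_2'(r_1-1)=\beta(w_1-w_2)(\log w_1)'\simeq-\beta w_2(\log w_1)'\succeq0 .
$$

Adding these estimates gives $w_2y\succeq1-w_2\simeq u_0$. ∎

*Proof of Theorem 2.* Let $h(v)=v/(1-cv)$, which is convex on $[0,1/c)$. The equation for $v_1$ gives

$$
B=h(v_1)+\frac{v_1'}{m(1-cv_1)}\simeq h(v_1).
$$

By convexity, (5) and Lemma 3,

$$
h(x)\preceq h(v_1)\simeq B\preceq\xi_2\preceq\xi_0 .\tag{10}
$$

We now bound $h(x)$ from below. For $\lambda\ge0$, the arithmetic–geometric mean inequality gives

$$
h(x)\ge(1+\lambda)x-\chi(\lambda),\qquad \chi(\lambda)=\big(\sqrt{1+\lambda}-1\big)^2/c .
$$

The function $\chi$ is convex and nondecreasing. Take $\lambda=f(u_0)/n_2$, where $f(u)=cu\,(2+c\xi(u))$. Note that $1+f(u)/(1-pu)=(1+c\xi(u))^2$. We have

$$
R\lambda x=\frac{f(u_0)(u_0+u_0')}{w_0}\simeq\frac{f(u_0)A(u_0)}{n_0}.
$$

So by Lemma 3,

$$
(1+\lambda)x\succeq(1+c\xi_0)^2A(u_0)/R=\xi_0(1+c\xi_0)\Phi(u_0)/R .\tag{11}
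$$

To handle $\chi(\lambda)$ we use the idea behind Lorentz's rearrangement inequality [12]. Let $H(u,y)=\chi\big(f(u)/(1-py)\big)$. Then $\partial_yH$ is nondecreasing in both variables. Hence $C(y)=\int_0^y(\partial_yH)(s,s)\,ds$ is convex. For either order of $u_0$ and $u_2$,

$$
H(u_0,u_2)-H(u_0,u_0)=\int_{u_0}^{u_2}(\partial_yH)(u_0,s)\,ds\le C(u_2)-C(u_0).
$$

By (5), it follows that $\chi(\lambda)=H(u_0,u_2)\preceq H(u_0,u_0)=c\xi_0^2$. Together with (10) and (11), this gives

$$
D:=\xi_0(1+c\xi_0)\Big(\frac{\Phi(u_0)}R-1\Big)\preceq0\quad\text{on }\mathcal A .
$$

If $\mathcal R_0\le\mathcal R_*$, then $D\ge0$, and $D$ vanishes for at most two values of $u_0$. Lemma 2 applies with $\mathcal K=\mathcal A$, so every solution converges to an equilibrium. If there is no endemic equilibrium, it also gives $\mathcal A=\{\mathcal E_1\}$.

In that case $\mathcal E_1$ is stable. Otherwise, solutions starting at points that tend to $\mathcal E_1$ would reach a fixed small distance from it at times $t_k\to\infty$. After shifting time by $t_k$, a subsequence would converge to a solution on $\mathbb R$ different from $\mathcal E_1$. This limit has $Z\equiv Z^0$, because $Z^0$ is stable, and it has $N_h\ge\Lambda_h/(\mu_h+\delta)$. So it lies in $\mathcal A$, a contradiction.

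Conversely, $\mathcal E_1$ cannot be globally attracting if an endemic equilibrium exists. ∎

## Appendix D. Proof of Theorem 3

Throughout this appendix, $\mathcal R_0>\mathcal R_*$.

### D.1 Behaviour near the disease-free equilibrium

**Lemma 4.** *If $\mathcal R_0\ge1$, the $\omega$-limit set of every infected solution lies in $\mathcal A^+$.*

*Proof.* Along an infected solution in $\mathcal D$, the function

$$
W=\frac{\log j_1}\alpha+\frac{(1-\vartheta_h)\log j_2}\beta+\frac{\log v_1}m+\frac{(1-\vartheta_v)\log v_2}\nu
$$

is bounded above. Since $j$ lies between $j_1$ and $j_2$, the second term has derivative

$$
(j_1-j)/j_2\ge(j_1-j)/j\ge\log(j_1/j).
$$

The fourth term is treated in the same way. Using $y-1\ge\log y$ for the other two, we obtain

$$
W'\ge\log\frac{Rw_0S_v}{n^2N_v^0}.
$$

We claim that no infected solution remains in a sufficiently small closed ball around $\mathcal E_1$. This is clear if $R>1$.

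If $R=1$, then $2p>1+c$. Choose $\epsilon>0$ with $\epsilon_0:=2p-(1+\epsilon)-(1+\epsilon)^2c>0$. In a small ball, $S_v/(nN_v^0)\le1+\epsilon$ and

$$
W'\ge2(1-n)-(1+\epsilon)\big(u_0+cv_1+|N_v/N_v^0-1|\big).
$$

Suppose that a positive solution stays in this ball for $t\ge0$, and put $J(t)=\int_0^tj_0$. Integrating (4) gives

$$
\int_0^tu_0=J+O(1),\qquad\int_0^t(1-n)=pJ+O(1),\qquad\int_0^tv_1\le(1+\epsilon)J+O(1).
$$

With Lemma 1, this yields $W\ge\epsilon_0J-O(1)$. So $J$ is bounded and $W$ is bounded below. But boundedness of $J$ implies $j_1\to0$, and hence $W\to-\infty$. This contradiction proves the claim.

We finish with the Butler–McGehee argument. Suppose that the $\omega$-limit set $\Omega$ of an infected solution contains $\mathcal E_1$. The solution leaves the ball infinitely often, and it re-enters for arbitrarily long stays. A limit of the corresponding entry points is a point of $\Omega\setminus\{\mathcal E_1\}\subset\mathcal A^+$ whose forward orbit remains in the ball. This contradicts the claim. ∎

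It remains to construct a function $D$ on $\mathcal A^+$ as in Lemma 2. All the relations below are on $\mathcal A^+$.

### D.2 The case $p\le1/2$

Let $u_*,\xi_*,x_*$ and $A_*=Rx_*$ be the values at $\mathcal E^+$. Put $\sigma=v_1/x_*$. Since $\xi_*=x_*/(1-cx_*)$,

$$
\frac{(g(\sigma))'}m=\Big(1-\frac1\sigma\Big)\Big(\frac B{\xi_*}\,\frac{1-cv_1}{1-cx_*}-\sigma\Big)\le\Big(1-\frac1\sigma\Big)\Big(\frac B{\xi_*}-\sigma\Big)\le g(B/\xi_*)-g(\sigma).\tag{12}
$$

With convexity and (5), this gives $g(x/x_*)\preceq g(B/\xi_*)$. Convexity of $-\log$ and (5) also give $\log j\succeq\log j_0$. Since $B/x=(j/j_0)Rw_0/n_2^2$, Lemma 3 yields

$$
0\succeq g(x/x_*)-g(B/\xi_*)\succeq\frac{A(u_0)}{A_*}+\log\frac{A_*w_0}{\xi_*}-\Big[\frac{\xi_2}{\xi_*}+2\log n_2\Big].
$$

As a function of $u_2$, the bracket has second derivative $2p(1-p\xi_*n_2)/(\xi_*n_2^3)$. This is nonnegative, because $p\xi_*\le p/q\le1$. By (5) we may therefore replace $u_2$ by $u_0$, and we obtain

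$$
D:=g\big(A(u_0)/A_*\big)-g(\xi_0/\xi_*)\preceq0 .
$$

For $p\le1/2$, both $\xi$ and $A/\xi=(1-pu)^2/(1-u)$ are strictly increasing. So if $u_0\ne u_*$, then $\xi_0/\xi_*$ lies strictly between $1$ and $A(u_0)/A_*$. Thus $D\ge0$, with equality only when $u_0=u_*$.

### D.3 The case $p>1/2$: an inequality for the humans

We now replace $\xi_*$ and $x_*$ by the moving values $\xi_0$ and $\bar x=\xi_0/(1+c\xi_0)=u_0/(n_0+cu_0)$. Put

$$
Y=\frac B{\xi_0},\quad X=\frac x{\bar x},\quad\rho_i=\frac{j_i}{u_i},\quad
\tau_1=\frac{u_0}{u_1},\quad\tau_2=\frac{u_1}{u_2},\quad T=\tau_1\tau_2,\quad Q=-(\log n_2)' .
$$

By (4),

$$
(\log u_i)'=\rho_i-1,\quad\tau_1=1+\frac{\rho_1-1}\alpha,\quad\tau_2=1+\frac{\rho_2-1}\beta,\quad Q=p\xi_2(\rho_2-1)=\beta\Big(1-\frac{n_1}{n_2}\Big).
$$

Since $\rho_{i-1}-\rho_i=(\log\tau_i)'$ and $\tau_i$ is a function of $\rho_i$, we have $(1-1/\rho_i)(\rho_{i-1}-\rho_i)\simeq0$. So by (7),

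$$
g(\rho_{i-1})\simeq g(\rho_i)+g(\rho_{i-1}/\rho_i),\qquad i=1,2.\tag{13}
$$

The two human stages can be exchanged. The functions $\tilde u_1=u_2+u_2'/\alpha$ and $\tilde\jmath_1=j_2+j_2'/\alpha$ satisfy the differential equations of (4) in place of $u_1$ and $j_1$, with $\alpha$ and $\beta$ interchanged. In particular $\tilde\jmath_1>0$ and $0<\tilde u_1<1$. Since $1-p\tilde u_1=n_2(1-Q/\alpha)$, it follows that

$$
Q\le\alpha .\tag{14}
$$

Let $\rho^\sharp=\rho_1$ if $\alpha\ge\beta$, and $\rho^\sharp=\tilde\jmath_1/\tilde u_1$ otherwise. Define

$$
D=\vartheta_h\,g(\rho_0/\rho_1)+(1-\vartheta_h)\,g(\rho_0/\rho^\sharp)\ge0 .\tag{15}
$$

**Lemma 5.** *If $p>1/2$, then $g(Y)+D\preceq g(X)-\rho_0\,g(X/\rho_0)$.*

*Proof.* The right side equals $g(\rho_0)+(\rho_0-1)\log(X/\rho_0)$. Here $X/\rho_0$ is $n_2$ times a function of $u_0$. Hence

$$
(\rho_0-1)\log(X/\rho_0)\simeq(\log u_0)'\log n_2\simeq Q\log u_0\simeq Q\log T .
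$$

Also $Y=\vartheta_hY_1+(1-\vartheta_h)Y_2$, where $Y_i=j_i/(n_2\xi_0)$. By convexity, it suffices to prove

$$
g(Y_1)+g(\rho_0/\rho_1)\preceq g(\rho_0)+Q\log T,\tag{16}
$$

$$
g(Y_2)+g(\rho_0/\rho^\sharp)\preceq g(\rho_0)+Q\log T.\tag{17}
$$

*Proof of (16).* Put $r=n_0/n_2$, $\Delta_1=u_0-u_1$ and $\Delta_2=u_1-u_2$. We have $Y_1=\rho_1r/\tau_1$, $\rho_1\simeq1$ and $\tau_1\simeq1$. So by (13), inequality (16) is equivalent to

$$
(1-Y_1)+g(\tau_1)+Q\log\tau_1+Q\log\tau_2+\log r\succeq0 .\tag{18}
$$

We estimate the terms in turn, applying (6) with $G(u_2)=1/n_2$.

(a) Let $F(u)=(1-1/\alpha)\log u-pu$, which is nondecreasing on $(0,1)$ by (3). From $j_1=\alpha u_0-(\alpha-1)u_1=u_1+u_1'$ we get

$$
n_2Y_1=n_1+\big(F(u_1)\big)'-(\alpha-1)\big(g(\tau_1)+g(1/\tau_1)\big).
$$

Now $n_1/n_2\simeq1$, and $g(1/\tau_1)\ge\Delta_1^2/2$ by (8). So (6) gives

$$
1-Y_1\succeq(\alpha-1)g(\tau_1)+\frac{(\alpha-1)\Delta_1^2}{2n_2}.
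$$

(b) By (6),

$$
Q(\tau_1-1)=\frac\beta\alpha\Big(1-\frac{n_1}{n_2}\Big)(\log u_1)'\simeq-\frac\beta\alpha\,\frac{(\log u_1-pu_1)'}{n_2}\succeq0 .
$$

With (14), this gives $Q\log\tau_1=Q(\tau_1-1)-Qg(\tau_1)\succeq-\alpha g(\tau_1)$.

(c) Since $u_1,u_2<1$,

$$
Q\log\tau_2=\frac{p\beta\Delta_2\log(u_1/u_2)}{n_2}\ge\frac{p\beta\Delta_2^2}{n_2}.
$$

(d) By (6), $r-1\simeq(n_0-n_1)/n_2=-pu_1'/(\alpha n_2)\succeq0$. Hence $\log r\succeq-g(r)$. Inequality (3) implies $1/(\alpha-1)+1/\beta\le q/p$. So by (8) and the Cauchy–Schwarz inequality,

$$
g(r)\le\frac{p^2(\Delta_1+\Delta_2)^2}{2qn_2}\le\frac{p\,\big[(\alpha-1)\Delta_1^2+\beta\Delta_2^2\big]}{2n_2}.
$$

Adding (a)–(d) proves (18).

*Proof of (17).* The quantities $Y_2,\rho_0,Q,T$ and inequality (3) are unchanged when the two stages are exchanged. So we may assume that $\alpha\ge\beta$ and $\rho^\sharp=\rho_1$. Then $1/2<p\le(1-1/\alpha)^2$, and with (3) we get

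$$
\alpha>3,\qquad\alpha q\ge2-1/\alpha\ge\max\{5/3,\,1+p\},\qquad\beta q\ge1 .\tag{19}
$$

Write $a=\rho_1$ and $b=\rho_2$. By (13), it suffices to prove the pointwise inequality

$$
\Xi:=g(a/b)+g(b)-g(Y_2)+p\xi_2(b-1)\log T\ge0 .
$$

We have $Y_2=bz$, where

$$
z=\frac{\xi_2}{\xi_0}=1+\frac{1/T-1}{n_2}=\frac1{\bar a\bar b},\qquad
\bar a=\frac{\xi_0}{\xi_1}=1+\frac{a-1}{\alpha n_0},\qquad\bar b=\frac{\xi_1}{\xi_2}=1+\frac{b-1}{\beta n_1}.
$$

By (19), $\bar a$ lies between $1$ and $a$, and $\bar b$ lies between $1$ and $b$. Moreover,

$$
g(1/\bar a)\le2g(\sqrt a).\tag{20}
$$

To see this, fix $n_0$. Both sides vanish at $a=1$. Their derivatives in $a$ are $(a-1)/(a+\alpha n_0-1)^2$ and $(a-1)/(a+a^{3/2})$, and

$$
(a+\alpha n_0-1)^2\ge(a+2/3)^2\ge a+(a^2+a/4)\ge a+a^{3/2}.
$$

*Case 1: $(a-1)(b-1)\ge0$.* The last term of $\Xi$ is nonnegative, and $Y_2$ lies between $1/\bar a$ and $b$. Hence

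$$
g(Y_2)\le\max\{g(b),2g(\sqrt a)\}\le g(a/b)+g(b).
$$

*Case 2: $(a-1)(b-1)<0\le(b-1)(T-1)$.* The last term of $\Xi$ is again nonnegative. The number $Y_2=(b/\bar b)/\bar a$ is on the same side of $1$ as $b$, while $(z-1)(b-1)\le0$. So $Y_2$ lies between $1$ and $b$, and $g(Y_2)\le g(b)$.

*Case 3: $(a-1)(b-1)<0$ and $(b-1)(T-1)<0$.* Now $z$, $b$ and $\bar b$ are on the same side of $1$, so $z$ lies between $1$ and $z\bar b=1/\bar a$. By (7) and (20),

$$
\begin{aligned}
g(Y_2)&\le g(b)+g(a)-(1-\sqrt a)^2+|b-1||z-1|,\\
g(a/b)&\ge g(a)+|a-1||b-1|/b .
\end{aligned}
$$

Also $u_2|\log T|\le|1/T-1|$, because $|\log(u_0/u_2)|\le|u_0-u_2|/(u_0u_2)$. Using $(1+p)/n_2\le\alpha$ from (19), we obtain

$$
\Xi\ge(1-\sqrt a)^2+|b-1|\Big(\frac{|a-1|}b-\alpha\Big|\frac1T-1\Big|\Big).
$$

If $b<1<T$, then $\alpha(1-1/T)\le\alpha(T-1)\le\alpha(\tau_1-1)=a-1$. Hence $\Xi\ge0$.

If $T<1<b$, put $s=1-a\in(0,1)$ and $y=b-1>0$. Since $\tau_2>1$, $\alpha>3$ and $\alpha\ge\beta$,

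$$
\alpha\Big(\frac1T-1\Big)\le\alpha\Big(\frac1{\tau_1}-\tau_2\Big)=\frac{\alpha s}{\alpha-s}-\frac\alpha\beta y\le s+\frac{s^2}2-y .
$$

With $1-\sqrt a\ge s/2$, this gives

$$
\Xi\ge s^2\Big(\frac14-\frac y2\Big)+y^2\Big(1-\frac sb\Big).
$$

The right side is nonnegative for $y\le1/2$. For $y>1/2$ it is at least $1/4-y/2+y^2/3>0$. ∎

### D.4 An inequality for the vectors

**Lemma 6.** *If (H) holds, then $g(X)-\rho_0\,g(X/\rho_0)\preceq g(Y)$.*

*Proof.* Write $\rho=\rho_0$, $\vartheta=\vartheta_v$ and $\sigma_i=v_i/\bar x$, so that $X=\vartheta\sigma_1+(1-\vartheta)\sigma_2$. Put

$$
\varepsilon=\frac1{m(n_0+cu_0)} .
$$

Condition (H) gives $\varepsilon\le1/4$ and $\nu>m\ge4$. Moreover $(\log\bar x)'=m\varepsilon(\rho-1)$ and $\varepsilon\sigma_2=v_2/(mu_0)$. Consider

$$
V=\frac{g(\sigma_1)}m+\frac{1-\vartheta}\nu\Big[g(\sigma_2)-g\big(\max\{1,2\varepsilon\sigma_2\}\big)\Big].
$$

Estimating the first term as in (12), we find

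$$
V'\le g(Y)-g(\sigma_1)+\lambda(\sigma_2)(\sigma_1-X)-(\rho-1)M,
$$

where $\lambda(\sigma)=1-\max\{1/\sigma,2\varepsilon\}$ and

$$
M=\varepsilon(\sigma_1-1)+\frac{1-\vartheta}\nu\Big[m\varepsilon(\sigma_2-1)-(2\varepsilon\sigma_2-1)_+\Big].
$$

Since $\lambda$ is nondecreasing and $X$ lies between $\sigma_1$ and $\sigma_2$, the bound remains true with $\lambda(X)$ in place of $\lambda(\sigma_2)$. Put $\gamma=\sigma_1/X$ and $s=(2\varepsilon X-1)_+$. The lemma then follows once we show that

$$
\Pi:=g(\gamma)+s(\gamma-1)+\rho\,g(X/\rho)+(\rho-1)M\ge0 .
$$

If $2\varepsilon\sigma_2>1$, then $0<2\varepsilon\sigma_2-1\le m\varepsilon(\sigma_2-1)$. So in all cases the bracket in $M$ equals $\nu\varepsilon_2(\sigma_2-1)$ for some $\varepsilon_2\in[0,\varepsilon]$. Hence

$$
M=\varepsilon_1(\sigma_1-1)+\varepsilon_2(X-1),\qquad\varepsilon_1=\varepsilon-\vartheta\varepsilon_2\in[0,\varepsilon].\tag{21}
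$$

For $a,b>0$ we have $(a-1)(b-1)\ge-(\sqrt a-\sqrt b)^2$, and $(\sqrt a-\sqrt b)^2\le b\,g(a/b)$ by (7). Also

$$
(\sqrt{\sigma_1}-\sqrt\rho)^2\le2(\sqrt{\sigma_1}-\sqrt X)^2+2(\sqrt X-\sqrt\rho)^2 .
$$

Therefore

$$
(\rho-1)M\ge-2\varepsilon X\,g(\gamma)-3\varepsilon\rho\,g(X/\rho).
$$

Since $2\varepsilon X\le1+s$ and $3\varepsilon<1$, we get $\Pi\ge s\log\gamma$. This settles the claim unless $s>0$ and $\gamma<1$.

In that remaining case, $\sigma_1<X\le\sigma_2$ and $X\ge2(1+s)$. We first show that

$$
s/4\le M\le1+s .\tag{22}
$$

The upper bound follows from (21). For the lower bound, $E_v\ge0$ means that $\sigma_1\ge(1-m/\nu)\sigma_2$. Hence $X\le\sigma_1+(1-\vartheta)(m/\nu)\sigma_2$. Also $(1-\vartheta)(2\varepsilon\sigma_2-1)\le s+\vartheta$. Consequently

$$
M\ge\varepsilon X-\varepsilon-(1-\vartheta)\varepsilon-\frac{s+\vartheta}\nu\ge\frac{1+s}2-\frac{2-\vartheta}4-\frac{s+\vartheta}4=\frac s4 .
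$$

Now keep $s$, $X$ and $M$ fixed, and minimise the expression for $\Pi$ over $\gamma>0$ and $\rho>0$. The minimum is at $\gamma=1/(1+s)$ and $\rho=Xe^{-M}$. Using $g(1+s)\le s^2/(2+s)$, we obtain

$$
\Pi\ge X(1-e^{-M})-M-g(1+s)\ge\Psi(M)-\frac{s^2}{2+s},\qquad\Psi(M)=2(1+s)(1-e^{-M})-M .
$$

The function $\Psi$ is concave, so it suffices to check the two endpoints of (22). At the upper one, $\Psi(1+s)\ge1+s-2/e>s$. At the lower one, the inequality $1-e^{-M}\ge M/(1+M)$ gives

$$
\Psi(s/4)\ge\frac{s(4+7s)}{4(4+s)}\ge\frac{s^2}{2+s}.
$$

Thus $\Pi\ge0$. ∎

### D.5 End of the proof

Suppose that $p>1/2$ and that (H) holds. Lemmas 5 and 6 give $D\preceq0$ on $\mathcal A^+$, with $D$ as in (15).

Consider a solution in a compact invariant subset of $\mathcal A^+$ on which $D\equiv0$. After exchanging the two stages if necessary, $\rho_0\equiv\rho_1$. Then $(\log\tau_1)'=0$, so $\rho_1$ is constant, and so is $(\log u_0)'=\rho_0-1$. Since $\log u_0$ is bounded, $u_0$ is constant.

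Together with Section D.2, this shows that Lemma 2 applies to every compact invariant subset of $\mathcal A^+$, under either assumption of the theorem. Hence every $\omega$-limit set contained in $\mathcal A^+$ is a single endemic equilibrium.

If $\mathcal R_0\ge1$, item 1 now follows from Lemma 4 and Theorem 1. Uninfected solutions converge to $\mathcal E_1$ by Lemma 1.

If $\mathcal R_0<1$, then $\mathcal E_1$ is locally asymptotically stable. So an $\omega$-limit set either equals $\{\mathcal E_1\}$ or lies in $\mathcal A^+$, and every solution converges. The basins of $\mathcal E_1$ and $\mathcal E^+$ are open by local asymptotic stability. A solution that converges to $\mathcal E^-$ eventually lies in a fixed local centre-stable manifold, which has positive codimension by Theorem 1. The initial states of such solutions lie in the preimages of this manifold under the flow at integer times, so they have measure zero. ∎
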